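# Refinement Operators can be Perfect for Two Scans (with One Input per Literal)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badea and Stanciu obtained a perfect refinement operator by selecting each literal of a most specific clause at most once. We ask how many selections a perfect operator can afford. Like them, we work with function-free clause-substitution pairs, compared relative to the most specific clause, but we allow substitutions to identify literals. We take all head arguments to be inputs.

For two selections and at most one input argument per body literal, we construct a perfect operator that runs in polynomial time and reaches every hypothesis, up to equivalence, exactly once and in polynomially many steps. Both restrictions are needed. With two inputs per literal and two or more selections, perfect operators can be forced to branch exponentially. With three or more selections, polynomial time and depth cannot be combined unless NP = coNP.

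## 1 Introduction

Progol [6] builds hypotheses by scanning a most specific clause (MSC) $\bot$ once. Badea and Stanciu [2] captured the resulting space by *weak subsumption*, which forbids substitutions that identify literals, and gave a perfect (minimal, non-redundant and weakly complete) operator for it. They observed that the missing clauses can be recovered by scanning $\bot$ repeatedly, but did not ask whether perfection survives a second scan.

The difficulty is already visible for

$$\bot = h(A)\leftarrow e(+A,-B),\ p(+B),\ q(+B).$$

With one scan, adding $q(Y)$ to $C=h(X)\leftarrow e(X,Y),p(Y)$ is a minimal step. With two scans it is not, because

$$h(X)\leftarrow e(X,Y),\ p(Y),\ e(X,Z),\ q(Z)$$

lies strictly in between. Yet adding $e(X,Z)$ alone gives a clause equivalent to $C$. In general, a two-scan hypothesis can have exponentially many downward covers, and descending chains can be exponentially long. We show that with one input per literal there is nevertheless a tree of covers with polynomial branching and depth, and that this is as far as one can go (Theorem 3).

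Ideal operators do not exist for unrestricted subsumption [5]. Tamaddoni-Nezhad and Muggleton [10] gave ideal operators for an order characterizing Progol's space and also studied less restricted orders. We know of no earlier efficient perfect operator for more than one scan.

For *testing* subsumption, a boundary between two and three occurrences of a predicate is known from conjunctive queries [9, 3, 4]. We use both sides of it. We also use reverse search [1], which defines a search tree through its parent function. Our contribution is a parent function that returns a cover, can be inverted in polynomial time, and has short orbits.

## 2 Refinement operators

Let $\bot$ be a function-free definite clause with $N$ argument *positions*. Constants are regarded as part of the predicate symbols, and every literal has at least one argument. Each body position is an *input* or an *output*. The head arguments are supplied by the caller, so, as in [2], head positions behave like outputs, and we count them as such.

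**Definition 1.** A *hypothesis* is a clause $C$ with a substitution $\theta_\bot(C)$ such that $C\theta_\bot(C)\subseteq\bot$. Each literal of $C$ is a *copy* of its image, and the image of a variable is its *sort*. We require $C$ to have a *valid ordering*: the head comes first, and every input variable is an output of an earlier literal. The space $\mathcal H_k$ consists of the hypotheses with at most $k$ copies of each body literal.

A *map* $C\to D$ is a sort-preserving substitution $\theta$ with $C\theta\subseteq D$. We write $C\succeq D$ if one exists, and define $\succ$ and $\sim$ as usual.

This is Definition 8 of [2] without the ban on identifying literals. On $\mathcal H_1$ it is weak subsumption. If the predicate symbols of $\bot$ are distinct, it is ordinary subsumption.

A hypothesis is *reduced* if every map from it to itself is bijective. Every hypothesis retracts onto a reduced one, unique up to renaming. We write $\Box$ for the most general hypothesis. If $C\succ D$ with nothing of $\mathcal H_k$ strictly between, then $D$ is a *downward cover* of $C$, and $C$ is an *upward cover* of $D$.

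A valid ordering, read from left to right, gives each variable a *first* output occurrence. To *detach* an output occurrence is to replace it by a fresh variable. Detaching a non-first output preserves validity, and so does identifying variables of the same sort.

**Definition 2.** An operator $\rho$ on $\mathcal H_k$ is *perfect* if each $\rho(C)$ consists of inequivalent downward covers of $C$, and every equivalence class is reached from $\Box$ along exactly one path. It is *efficient* if $\rho(C)$ can be computed from $\bot$ and $C$ in time polynomial in $N$, and all paths from $\Box$ have length polynomial in $N$.

**Theorem 3.** *Fix $k\ge1$ and $j\ge0$, and consider the MSCs with at most $j$ inputs per body literal.*

*(a) If $k=1$, or if $k=2$ and $j\le1$, then $\mathcal H_k$ has an efficient perfect operator.*

*(b) If $k\ge2$ and $j\ge2$, there are MSCs for which every perfect operator returns $2^{\Omega(N)}$ refinements of some hypothesis.*

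*(c) If $k\ge3$, there is no efficient perfect operator unless NP = coNP, even for $j=0$.*

The case $k=1$ is that of [2]. Section 3 proves (b) and (c). Sections 4 and 5 prove (a) for $k=2$.

## 3 Ideal versus perfect refinement operators

An operator is *ideal* if it is locally finite, proper and complete. The method of [2] is to build an ideal operator and then remove its redundancies. For two scans, the first stage is already exponential.

*Example 1.* Let $\bot$ have head $h(A_0)$ and body literals $q(+A_n)$, $a_i(+A_{i-1},-A_i)$ and $b_i(+A_{i-1},-A_i)$ for $1\le i\le n$. Let $C$ be $\bot$ without $q$. For $w\in\{a,b\}^n$, obtain $C_w$ by adding a new path that starts at the head, spells $w$ and ends in $q$.

A hypothesis between $C$ and $C_w$ is equivalent to $C$ if it lacks $q$. Otherwise its derivation of $q$ spells $w$, and it is equivalent to $C_w$. So $C$ has $2^n$ inequivalent downward covers in $\mathcal H_2$, and an ideal operator must return all of them.

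*Example 2.* Keep the same $\bot$. For $w$ beginning with $b$, let $T_w$ have head $h(Y_0)$ and the following body:

- a path $Y_0,\dots,Y_n$ spelling $w$, with $q(Y_n)$;
- $a_i(X_{i-1},X_i)$ and $b_i(X_{i-1},X_i)$ for $i\ge2$, with $q(X_n)$;
- $a_i(Y_{i-1},X_i)$ whenever $w_i=b$.

The paths from the head to $q$ spell exactly the words that are lexicographically at most $w$. If $w<w'$ first differ at $i$, then replacing $Y_l$ by $X_l$ for $l\ge i$ maps $T_w$ to $T_{w'}$. Hence $\mathcal H_2$ contains a strictly descending chain of $2^{n-1}$ hypotheses.

With one input per literal, a perfect operator will be able to distribute the many covers among different parents. A second input makes this impossible.

*Proof of Theorem 3(b).* Let $\bot$ have head $h(A_0)$ and body literals

$$g_i(+A_{i-1},+A_{i-1},-A_i)\ \ (1\le i\le n),\qquad q_1(+A_n,-B_1),\qquad q_l(+B_{l-1},+A_n,-B_l)\ \ (2\le l\le k).$$

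For $S\subseteq\{2,\dots,n\}$, let $D_S$ consist of $k$ tracks $g_i(X^l_{i-1},X^l_{i-1},X^l_i)$, $1\le l\le k$, all starting at the head variable, together with $q_1(X^1_n,Y_1)$ and $q_l(Y_{l-1},X^l_n,Y_l)$. There is one exception: on track $k$, the second input of $g_i$ is $X^1_{i-1}$ when $i\in S$.

A map $D_S\to D_{S'}$ fixes the $q_l$, and therefore fixes all variables, by downward induction on $i$. So the $D_S$ are pairwise inequivalent.

Suppose $C\in\mathcal H_k$ contains a copy of $q_k$ and $\theta:C\to D_S$. Each variable of $D_S$ has one output occurrence, and each literal is needed to derive $q_k$. By validity of $C$, the map $\theta$ is onto. It is therefore bijective on the copies of each $g_i$, and so on the variables of each sort $A_i$. Inverting it there, and following one derivation of $q_k$ in $C$, gives a map $D_S\to C$.

Thus every $C\succ D_S$ lacks $q_k$. After $q_k$ is deleted, track $k$ folds onto track 1, leaving a hypothesis $C_0$ that does not depend on $S$. So $C_0$ is the only upward cover of each $D_S$, and $|\rho(C_0)|\ge2^{n-1}$. ∎

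*Proof of Theorem 3(c).* Positive 1-in-3 satisfiability is NP-complete [8]. Given an instance, let $\bot$ have a head with a variable of its own and, for each constraint $\{P,Q,R\}$, a literal $c(-P,-Q,-R)$ with its own predicate symbol. Let $D$ contain the three copies

$$c(P^1,Q^0,R^0),\qquad c(P^0,Q^1,R^0),\qquad c(P^0,Q^0,R^1)$$

of each such literal. Then $D\sim\bot$ iff the instance is satisfiable.

For a perfect operator, $D\not\sim\bot$ iff two different paths from $\Box$ end in hypotheses equivalent to $D$ and to $\bot$. If the operator is efficient, these paths and the maps witnessing the two equivalences form a polynomial certificate of unsatisfiability. ∎

## 4 Upward covers for two scans

From now on $k=2$, and each body literal has at most one input.

**Lemma 4.** *Subsumption, reduction, and a canonical form up to renaming are computable in polynomial time in $\mathcal H_2$.*

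*Proof.* A map chooses one of at most two images for each copy, subject to constraints on pairs of occurrences. This is 2-SAT, as in [9, 4]. To reduce $C$, replace it by its image as long as it maps to some $C-t$.

For the canonical form, number the copies of each literal. A renumbering is a vector over $\mathbb F_2$. For two positions, the renumberings that yield a given table of equalities between their occurrences form an affine subspace, if there are any. Go through the pairs of positions in a fixed order, and use Gaussian elimination to choose the least table consistent with the earlier choices. ∎

### 4.1 Splittings

Fix a reduced $D$. A body copy $t$ is *single* if it is the only copy of its literal. Otherwise it is *paired* with a *twin* $\bar t$. The head and the paired copies are *rigid*. Let $V(p)$ be the set of variables of $D$ at position $p$. Call $p$ *tight* if $|V(p)|=1$ and *loose* otherwise. Occurrences inherit these adjectives from their copies and positions.

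A *splitting* of $D$ is a hypothesis $E$ with a map $h:E\to D$ that is onto. A rigid copy has exactly one preimage, with which we identify it. Since $D$ is reduced, $E\succ D$ iff $h$ has no *section*, that is, no map $s:D\to E$ with $hs=\mathrm{id}$. A variable $y$ used by a section must occur at every position of $h(y)$. A detachment never has a section.

**Definition 5.** A hypothesis $E\succeq D$ is *full* if every map $E\to D$ is onto. We call $D$ *splittable* if some full $E$ satisfies $E\succ D$.

Every hypothesis between a full one and $D$ is full.

A variable of a splitting $E$ is *free* if $V(p)$ is the same two-element set for all its positions $p$, and *pinned* otherwise. Define a multigraph $G(E)$ whose vertices are the variables, the paired copies and a vertex $*$. Each loose occurrence is an edge between its copy and its variable. Each pinned variable is joined to $*$. These notions apply in particular to $E=D$.

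**Lemma 6.** *The maps $E\to D$ arise from $h$ by choosing a union of components of $G(E)$ that avoid $*$, and sending the copies in them to their twins. Hence $E$ is full iff every paired copy is connected to its twin.*

*If every variable of $D$ with several preimages has only pinned preimages, then every map $E\to D$ is $\alpha h$ for an automorphism $\alpha$, so $E$ is full.*

*Proof.* A pinned variable must go to $h$ of it, the only common element of its sets $V(p)$. So the copies adjacent to it cannot move. A free variable has a consistent image iff all or none of its copies move. The resulting map is onto iff the moved set is closed under twins. Under the last hypothesis every map factors through $h$, and $D$ is reduced. ∎

A *patch* of $D$ is a splitting that uses the variables of $D$, fixed by $h$, and new variables with at most five occurrences in total. A *class split* replaces a variable $z$ by a new one at all positions $p$ with $V(p)=\{z,z'\}$, for some fixed $z'\neq z$. There are polynomially many of each. We say that such a splitting *works* if it is valid, full and has no section.

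**Lemma 7.** *Suppose that no patch works. Then, for any valid ordering of $D$:*

*(a) A single has at most one output whose variable has another occurrence. That variable is either a* link *(it has just one other occurrence, an input of a single) or an* end *(all its other occurrences are rigid).*

*(b) A variable whose first output is single has at most one rigid occurrence.*

*(c) The outputs of paired copies are loose.*

*(d) A variable at a tight input has only one output occurrence.*

*Proof.* For each violation we give a valid patch without a section. The preimages of the split variables will be pinned, so the patch is full by Lemma 6.

(a) If a single has two such outputs, replace it by two copies, each with a fresh variable at one of them.

Now let $v$ have an output in a single $u$ and another single occurrence. A non-first single output of $v$ could be detached. So the output in $u$ is first, and the other occurrence is the input of a single $c$. Add a copy of $u$ with a new $v'$ at this output, and make $v'$ the input of $c$. There is a section only if $v$ has no third occurrence.

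(b) Add a copy of the single with $v'$ at that output, and move one of two rigid occurrences to $v'$.

(c) Otherwise, detach the later of the two occurrences.

(d) Let $v$ occur at a tight input $p$ and have a non-first output $o$. If $o$ is tight, detach it. Otherwise move $o$ to a new variable $v'$, together with an occurrence at $p$ chosen as follows. If $p$ belongs to a single, use an added copy of that single.

If $p$ belongs to a pair, trace the copy containing $o$ back through first outputs. This derivation uses $v$ as an input at most once, so it avoids one member of the pair. Move the input of that member. In both cases a section would have to use $v'$, which lacks the first output of $v$. ∎

By (a), the singles form disjoint directed paths joined by links. We call the maximal ones *runs*.

**Lemma 8.** *$D$ is splittable iff some patch or class split works.*

*Proof.* Let $E\succ D$ be full, with $h:E\to D$.

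*Case 1: two rigid occurrences of some variable $z$ hold different variables in $E$.* Identify variables with equal images, keeping only two preimages $z_0,z_1$ of $z$ that separate these occurrences. The result, again called $E$, is full and has no section. Fix a valid ordering and let $z_0$ be the one that is output first.

Suppose $z_0$ and $z_1$ are not connected in $G(E)$. Then some $z_i$ lies in a component $K$ that avoids $*$. So $z_i$ is free, say with set $\{z,z'\}$, and $K$ is closed under twins. It follows that $K$ contains $z'$, and hence both copies at every position $p$ with $V(p)=\{z,z'\}$. Therefore $z_i$ occupies exactly these positions, and $E$ is a class split.

Suppose they are connected. Keep the following occurrences of $z_1$, and rename all others to $z_0$:

- its first output;
- the separated rigid occurrence;
- at most two occurrences witnessing that it is pinned, if it is;
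- the first edge of a shortest path to $z_0$, if that edge is an occurrence.

The result is a valid patch without a section. In its graph $z_1$ is still connected to $z_0$, and the edges lost by $z_1$ now end at $z_0$. No connection is lost, so the patch is full.

*Case 2: no rigid occurrences are separated.* Assume that no patch works, so Lemma 7 applies. By validity, a variable with no single output has only one preimage.

Consider an end $v$, output by the single $u$. Some preimage of $u$ must output the variable that carries the rigid occurrences of $v$. Otherwise $E$ maps onto $D$ with this output detached, and that patch works.

Choose such a preimage for the last copy of each run, or any preimage if the run has no end. Then go backwards along the run. By validity, the input of the chosen preimage is output by a preimage of the preceding single, which we choose next. These choices form a section, a contradiction. ∎

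### 4.2 Thin extensions

**Definition 9.** Let $C$ be reduced, $C\subset F\in\mathcal H_2$ and $C\succ F$. Call the copies and variables outside $C$ *new*, and the others *old*. Then $F$ is a *thin extension* of $C$ if it has a valid ordering that starts with $C$ and ends with a copy $t$, and a new copy $s$, such that:

(i) The outputs of new copies are distinct new variables, except possibly for one *extra* output of $t$, which is old or repeats an output of $s$. Unless it repeats an output of $s$, we have $s=t$.

(ii) Every new copy lies on the stem of $t$ or of $s$. The *stem* of a copy is that copy followed, if its input is new, by the stem of the copy holding the first output of that variable.

(iii) Some map $r:F-t\to C$ fixes $C$. It necessarily sends new copies to their twins.

(iv) If there is an extra output, then $t$ has a twin, and $r$ sends the input of $t$, if any, to that of $\bar t$.

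A *fork* is a new copy $n\ne t$ with a new input such that the input of $\bar n$ has at least two output occurrences in singles of $C$. Let $\mathcal X(C)$ be the set of thin extensions with at most seven forks on each stem.

A thin extension is determined by the literals of $t$ and $s$, the extra output, the input of $t$, the last literal of each stem, and the output position chosen at each fork. So $\mathcal X(C)$ can be listed in polynomial time.

**Lemma 10.** *If $C$ is reduced, $C\subset E$ and $C\succ E$, then some thin extension of $C$ has a map to $E$ that is injective on copies.*

*Proof.* Order $E$ validly, starting with $C$. Let $t$ be the first copy at which the initial segment no longer retracts onto $C$, and let $r$ be the retraction of the preceding segment.

If $t$ has no twin in $C$, or $r$ cannot be extended because of the input of $t$, put $s=t$ and choose no extra output. Otherwise some non-first output of $t$ requires an image different from the one required by the first output of its variable. Make it the extra output. Let $s$ hold that first output if the variable is new, and put $s=t$ otherwise.

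Keep $C$ and the stems of $t$ and $s$, and detach all other non-first outputs of new copies. ∎

**Lemma 11.** *Given a full $E\succ D$, a full upward cover of $D$ subsumed by $E$ can be found in polynomial time.*

*Proof.* Identify variables of $E$ as long as the result properly subsumes $D$. When this stops, every map from $E$ to any $E'\succ D$ is injective. In particular, $E$ is reduced.

If $E$ is not an upward cover, Lemma 10 gives a thin extension $F\succ D$ of $E$. Choose one with the fewest new inputs, and let $h:F\to D$. Since $E$ is full, $h$ is onto, and each new copy has the same image as its twin.

Let $n$ be a fork whose input $y$ is not the variable of the extra output, and let $n'$ follow $n$ on its stem. The variable $y$ occurs at one output position, while $h(y)$ occurs at two. So no section can use $n'$.

If $n'$ had a new input, we could replace it by the input of $\bar n'$ and drop the copies no longer on a stem. This creates no section and leaves the obstacle to extending $r$ to $t$ in place, contradicting the choice of $F$. Hence $n'$ ends its stem. Each stem therefore has at most two forks, and $F\in\mathcal X(E)$.

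So we search $\mathcal X(E)$ for an $F\succ D$, replace $E$ by it, and repeat. By injectivity, the number of copies grows in each round, so there are at most $2N$ rounds. ∎

For a body copy $u$, let $D_u$ be the largest valid subset of $D-u$.

**Lemma 12.** *Let $D$ be unsplittable. Its upward covers are, up to equivalence, the most specific among the $D_u$. If $C$ is a reduced upward cover, then $D\in\mathcal X(C)$ up to renaming.*

*Proof.* Every proper generalization of $D$ has a map to $D$ that misses a copy, and so subsumes some $D_u$. Also $D_u\succ D$. This proves the first claim and lets us assume $C\subset D$.

Lemma 10 gives a thin extension $F$ with $C\succ F\succeq D$. Then $F\sim D$. The map $F\to D$ is injective on copies and $D$ is reduced, so it is a renaming. It remains to count forks.

Let $n_1,\dots,n_l$ be a stem, with $t$ omitted. For $i<l$, let $y_i$ be the input of $n_i$ and put $\bar y_i=r(y_i)$. Then

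$$\bar n_1,\ \bar y_1,\ \bar n_2,\ \dots,\ \bar n_l$$

is a trail in $G(D)$. Its two edges at the $i$-th step both have $V=\{y_i,\bar y_i\}$.

Suppose this stem has eight forks. At least seven of them have an input other than the variable of the extra output. Let $Z$ be the set of the corresponding $\bar y_i$. Each is pinned, because it has an output position at which $y_i$ does not occur.

Let $\Omega$ be the set of non-first outputs of members of $Z$ in singles of $C$. A variable serving $m$ forks contributes at least $\max(2,m)-1\ge m/2$ of them. Hence $|\Omega|\ge4$.

Detach any $o\in\Omega$ from its variable $v$, creating $v'$. All of $Z$ stays connected to $*$. Indeed, $v$ stays pinned if it serves two forks or if $o$ is an edge of the trail. Otherwise the trail joins $v$ to another member of $Z$. If $v'$ were also connected to $*$, the detachment would be full. So $v'$ is not connected to $*$.

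In particular, every $o\in\Omega$ is loose, and so belongs to the twin of a new copy. These twins are covered by three pieces: the trails of the two stems, and $\bar t$. Two members $o,o'$ of $\Omega$ lie in the same piece, say with $o$ in the same copy as $o'$ or in an earlier one. The part of the trail between these copies avoids $o$. After $o$ is detached, it connects $v'$ through $o'$ to $Z$, a contradiction. ∎

## 5 A perfect refinement operator for two scans

Two positions, possibly equal, *meet* in $C$ if some variable occurs at both. Let $\sigma(C)$ be the set of meeting pairs. Clearly $C\succeq D$ implies $\sigma(C)\subseteq\sigma(D)$.

For $D\not\sim\Box$ in reduced canonical form, the *parent* $\pi(D)$ is the reduced canonical form of the hypothesis given by the first applicable rule. Ties are broken in a fixed way.

1. If a single output can be validly detached from a variable that has another single occurrence, detach it and apply Lemma 11. (The detachment is full by Lemma 6.)
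2. If $D$ is splittable, apply Lemma 11 to a splitting found by Lemma 8.
3. Otherwise, choose an upward cover with the fewest meeting pairs, using Lemma 12.

For $C$ in reduced canonical form we define:

> $D\in\rho^{(2)}(C)$ iff $\pi(D)=C$ and $D$ is the reduced canonical form of either
>
> (1) $C\{x/y\}$, for distinct variables $x,y$ of the same sort, or
>
> (2) a member of $\mathcal X(C)$.

**Proposition 13.** *The operator $\rho^{(2)}$ is perfect and computable in polynomial time.*

*Proof.* The time bound follows from Section 4. Since $\pi(D)$ is an upward cover that depends only on the class of $D$, it defines a spanning tree of the finite space, rooted at $\Box$. We must check that $\rho^{(2)}$ finds all children of $C$.

If rule 1 or 2 gave $C=\pi(D)$, then a map $C\to D$ is onto and identifies two variables $x,y$. So $C\succ C\{x/y\}\succeq D$, whence $D\sim C\{x/y\}$. For rule 3, use Lemma 12. ∎

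### 5.1 The depth of the refinement tree

In view of Example 2, the depth needs a separate argument. Along $D,\pi(D),\pi^2(D),\dots$ the set $\sigma$ shrinks at most $N^2$ times. Fix a stretch on which it is constant.

Call the steps of rules 1 and 2 *full steps*, and those of rule 3 *removals*. A full step increases the number of variables, so at most $2N$ of them are consecutive. We must bound the number of removals.

Consider a removal from $D$ to $C\subset D$ within the stretch. By rule 3, no upward cover of $D$ has a smaller $\sigma$. View $D$ as a thin extension of $C$. The copy $t$ has a twin, since its positions occur in $C$. So $r$ fails to extend at a position $p$ of $t$, which is its input or its extra output. Let $y$ and $x$ be the variables of $t$ and $\bar t$ at $p$.

If $y$ were new, then $p$ and the first output position of $y$ would not meet in $C$. So $y$ is old. Every position $q$ of $y$ in $C$ still meets $p$ in $C$, which forces $V(q)=\{x,y\}$.

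Thus $D\setminus C$ is one stem $t=n_1,\dots,n_l$, and $l=1$ if $p$ is an input. Put $\bar M=\{\bar n_1,\dots,\bar n_l\}$. These are the copies that are paired in $D$ and single in $C$. They lie on the trail

$$x,\ \bar n_1,\ \bar y_1,\ \dots,\ \bar n_l$$

of $G(D)$. Different visits of this trail to a variable have different sets $V$.

Call an input *simple* if it meets exactly one output position. Make its literal a *child* of the literal of that output. By validity this defines a forest, which depends only on $\sigma$.

Now consider meeting pairs $(p',q')$ of body positions with $q'$ an output. Such a pair is *uneven* in a hypothesis if the two positions hold different sets of variables. It is a *tree pair* if $p'$ is a simple input, and a *cross pair* otherwise. The *weight* of a tree pair is the size of the subtree rooted at the literal of $p'$. The *score* of a hypothesis is

$$(\text{number of uneven cross pairs},\ \text{total weight of uneven tree pairs}),$$

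ordered lexicographically. It takes $O(N^4)$ values. A removal is *bad* if it makes an uneven cross pair even.

**Lemma 14.** *Within the stretch, full steps do not decrease the score, and removals that are not bad increase it.*

*Proof.* An onto map carries the variables at each position onto those at the same position. So full steps keep uneven pairs uneven.

In a removal, let $q$ be an output position of $y$ in $C$. The pair $(p,q)$ is even in $D$ and uneven in $C$. If it is a cross pair, we are done. Otherwise $p$ is the input of $t$ and $l=1$. An uneven tree pair can then become even only if its output belongs to $t$. Such pairs come from children of the literal of $t$, and their total weight is less than that of $(p,q)$. ∎

**Lemma 15.** *The stretch contains $O(N^6)$ bad removals.*

*Proof.* We attach to each bad removal a pattern that subsumes $C$ but not $\pi(C)$, drawn from a family of size $O(N^6)$. Fix a valid ordering of $D$ that starts with $C$.

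*Step 1: rule 1 applies to $C$.* Let $(p',q')$ be the cross pair that becomes even. Both positions are tight in $C$ and hold the same variable $v$. In $D$, this variable is pinned and adjacent to $\bar M$. By Lemma 7(c), $q'$ is single in $C$. We claim that, in $C$, the variable $v$ has a non-first single output $o$ and another single occurrence.

This is clear if $p'$ is an output. If $p'$ is an input, it is not simple, so $v$ has two outputs. By Lemma 7(d), $p'$ is loose in $D$, so it belongs to $\bar M$. We are done unless $q'$ is the first output of $v$, so assume that it is.

If $v=\bar y_i$ and $p'$ is the input of $\bar n_i$, take for $o$ the trail's output in $\bar n_{i+1}$. It differs from $q'$ because its set $V$ equals $V(p')$. The only other possibility is $p'=p$ and $l=1$. Then $q'$ precedes $\bar t$, so it is single in $D$. But $v=x$ has rigid occurrences at $p$ and $q$, contradicting Lemma 7(b).

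*Step 2: every variable other than $v$ at a loose position of $\bar M$ is free in $D$, and the trail visits $v$ at most once.* Detach $o$ in $D$, obtaining $D'$ with a fresh variable $v'$. Since $D'$ is not full, $G(D')$ has a component $K$ that avoids $*$ and is not closed under twins. Any such component contains $v$ or $v'$.

Suppose $o$ is an edge of the trail, in $\bar n_i$. Then $v$ has another occurrence with the same set $V$, so it stays pinned. Thus $K$ is unique and contains $v'$ and $\bar n_i,\dots,\bar n_l$.

The other variables of $K$ are free, so their occurrences are twins of occurrences of the corresponding new variables. Hence $K$ has no further copies, and for $i\le a<l$ the input of $\bar n_a$ is output only by $\bar n_{a+1}$.

Take an upward cover $D_u$ subsumed by $D'$. By Lemma 6 we have $u\in K$, so $D_u$ lacks $\bar n_i$. As $v$ is pinned in $D$, the position of $o$ meets some position only at $v$. Hence $\sigma(D_u)\ne\sigma(D)$, a contradiction.

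So the trail is intact in $G(D')$. Each of $v,v'$ has an occurrence that is single in $C$, and is therefore pinned or adjacent to $\bar M$. It follows that $K$ contains the trail. All variables adjacent to $\bar M$ are then free in $D'$, which proves both assertions.

*Step 3: the pattern.* Let $R$ consist of the literals of $\bar M$ and those of the run of $D$ ending at $v$, if there is one. By Step 2, $R$ is a union of at most three paths of the forest, so there are $O(N^6)$ possibilities for it. All its literals are single in $C$.

A variable of $C$ that occurs both inside and outside $R$ satisfies one of the following:

- (α) all its occurrences outside $R$ are rigid in $C$;
- (β) it has only one output occurrence, which is rigid in $C$.

Indeed, $v$ satisfies (α) by Lemma 7(a,d). If $x\ne v$, then $x$ is free, so its occurrences outside $R$ are twins of occurrences of $y$ in $C$, and (α) holds. The other variables at loose positions of $\bar M$ occur only in $\bar M$. The outputs of the run other than $v$ occur only in the run.

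There remain a tight input of $\bar n_l$ and the input of the run. By Lemma 7(a,b,d), such a variable has one output, which is rigid in $D$. The variable is pinned and differs from $v$, so by Step 2 that output is outside $\bar M$. This gives (β).

Define a clause $W(R)$, not necessarily valid, as follows. Take one copy of each literal of $R$, with two positions sharing a variable iff they meet. For each position $q'$ outside $R$ that meets a position in $R$, add a copy of the literal of $q'$ with that position's variable at $q'$ and fresh variables elsewhere. This clause depends only on $\sigma$ and $R$, and it maps to $C$.

*Step 4: $W(R)$ does not map to $\pi(C)$.* Rule 1 detaches an output of $C$, giving $h:E\to C$. This output lies in $R$. Otherwise, by (α) and (β), its variable would not occur in $R$, and the same detachment would split $D$.

Take maps $g:E\to\pi(C)$ and $h':\pi(C)\to C$. By Lemma 6, we may compose $h'$ with an automorphism so that $h'g=h$.

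Suppose $f:W(R)\to\pi(C)$ is a map. Lift the copies of $C$ to $\pi(C)$, using $f$ inside $R$ and $g$ outside. We check that the lifts agree on each variable $w$ occurring on both sides.

In case (β), $w$ has only one preimage under $h'$, by validity. In case (α), consider a copy added to $W(R)$ for an outside position of $w$. Its image under $h'f$ is a rigid copy containing $w$ at that position. The only preimage of this rigid copy is the one given by $g$. So $f$ and $g$ lift $w$ in the same way.

The lifts form a section of $h'$, contradicting $\pi(C)\succ C$.

All later hypotheses subsume $\pi(C)$, so $W(R)$ maps to none of them. Hence no set $R$ is used by two bad removals of the stretch. ∎

*Proof of Theorem 3(a) for $k=2$.* By Lemmas 14 and 15, a stretch contains $O(N^{10})$ removals, and hence $O(N^{11})$ steps. The tree of Proposition 13 therefore has depth $O(N^{13})$. ∎

The exponents in our bounds are large. We have not tried to reduce them, and we have not implemented the operator.
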